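\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Bobkov's inequality and the exponent $3/2$]{Bobkov's inequality beyond the Gaussian measure:\\ the critical exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov's inequality is the Gaussian isoperimetric inequality for subgraphs, and its optimizers describe all isoperimetric sets. We determine how far this extends to the probability densities $ce^{-|z|^p/p}$, $p>1$. In every dimension at least two, subgraphs give the isoperimetric profile for all masses if and only if $p\ge 3/2$. In that range every isoperimetric set is bounded by an entire graph. For $1<p<3/2$, isoperimetric sets of small mass have compact boundary. In the plane, for $p\geq 3/2$, we find the sharp inequality and all optimizers explicitly.
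\end{abstract}
\maketitle

\section{Bobkov's inequality for rotationally invariant measures}
Let $\gamma^n$ be the standard Gaussian measure on $\R^n$, let $\Phi$ be the distribution function of $\gamma^1$, and put $I=\Phi'\circ\Phi^{-1}$. Bobkov \cite{Bob} proved that
\begin{equation}\label{bob}
\int_{\R^n}\sqrt{I^2(f)+|\nabla f|^2}\,d\gamma^n\ge I\Big(\int_{\R^n}f\,d\gamma^n\Big)
\end{equation}
for smooth $f:\R^n\to(0,1)$. The two integrals are the Gaussian perimeter and the Gaussian measure of the subgraph of $h=\Phi^{-1}(f)$. By Ehrhard's symmetrization \cite{Ehr}, nothing is lost when the Gaussian isoperimetric problem \cite{Bor,ST} is restricted to subgraphs. Barthe and Ivanisvili \cite{BI} proved \eqref{bob} by dynamic programming, with a field of extremals issuing from infinity. They deduced that the $C^1$ optimizers $h$ are the affine functions (see also \cite{CK}).

We ask for which other measures the isoperimetric problem is solved by such entire extremals. Let $n\ge1$, and let $\mu$ be a probability measure on $\R^{n+1}$ with density $\rho(|z|)=e^{-V(|z|)}$. Throughout,
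\[
V\in C[0,\infty)\cap C^2(0,\infty),\qquad V'>0,\qquad V''>0 .
\]
We write $\mu_p$ when $V(r)=r^p/p+\mathrm{const}$, $p>1$. Let $P(E)=\int_{\partial^*E}\rho\,d\mathcal H^n$, and let $S_h=\{(x,u)\in\R^n\times\R:u<h(x)\}$. For $0<v<1$ set
\[
\cI(v)=\inf\{P(E):\mu(E)=v\},\qquad
\cB(v)=\inf\{P(S_h):h\in C^1(\R^n),\ \mu(S_h)=v\}.
\]
Sets attaining $\cI(v)$ are called isoperimetric. We identify sets which differ by a null set. The sharp analogue of \eqref{bob} for $\mu$ is
\begin{equation}\label{bobmu}
\int_{\R^n}\rho\Big(\sqrt{|x|^2+h^2}\Big)\sqrt{1+|\nabla h|^2}\,dx\ \ge\ \cB\big(\mu(S_h)\big),
\end{equation}
and the question is whether $\cB=\cI$. There is no Ehrhard symmetrization to appeal to, since in general $\mu$ is not a product measure.

\begin{theorem}\label{thm:graph}
Let $n\ge1$ and assume that
\begin{equation}\label{hyp}
2rV''(r)\ge V'(r)\qquad\text{for all } r>0,
\end{equation}
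as is the case for $\mu_p$ with $p\ge3/2$. Then every isoperimetric set is a rotation of $S_h$ for some radial function $h\in C^1(\R^n)$ with $h(x)=O(|x|^2)$ at infinity. In particular $\cB=\cI$, and \eqref{bobmu} has an optimizer of every mass.
\end{theorem}

Condition \eqref{hyp} says that $V$ is a convex function of $r^{3/2}$. This exponent cannot be lowered in any dimension.

\begin{theorem}\label{thm:counter}
Let $n\ge1$ and $\mu=\mu_p$ with $1<p<3/2$. There is $v_0=v_0(n,p)>0$ such that, for $0<v<v_0$, every isoperimetric set of mass $v$ has compact boundary, and
\[
\cB(v)>\cI(v).
\]
\end{theorem}

For $n=1$, which is the case treated by optimal control in \cite{BI}, we can compute everything. For any $n$ put
\begin{equation}\label{defg}
J(r)=r^n\rho(r),\qquad g(r)=\frac1{J(r)}\int_r^\infty J(s)\,ds .
\end{equation}
Let $n=1$ and assume \eqref{hyp}. Then $g$ decreases from $\infty$ to $0$ (Lemma~\ref{lem:xi}). For $\lambda>0$ define $r_\lambda$ by $\lambda g(r_\lambda)=1$, and set
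\[
\theta_\lambda(r)=\int_{r_\lambda}^r\frac{\lambda g(s)}{\sqrt{1-\lambda^2g^2(s)}}\,\frac{ds}{s},\qquad
E_\lambda=\{re^{i\theta}:r>r_\lambda,\ |\theta|<\theta_\lambda(r)\}.
\]
For $\lambda=0$ take $r_\lambda=0$ and $\theta_\lambda\equiv\pi/2$, so that $E_0$ is a half-plane. We will see that $\theta_\lambda<\pi$. The mass and the perimeter of $E_\lambda$ are therefore
\[
m(\lambda)=2\int_{r_\lambda}^\infty\theta_\lambda(r)\rho(r)\,r\,dr,\qquad
\ell(\lambda)=2\int_{r_\lambda}^\infty\frac{\rho(r)\,dr}{\sqrt{1-\lambda^2g^2(r)}} .
\]
In the Gaussian case $g(r)=1/r$, and $E_\lambda$ is a half-plane at distance $\lambda$ from the origin.

\begin{theorem}\label{thm:plane}
Let $n=1$.
\begin{enumerate}
\item[(i)] Under \eqref{hyp}, every isoperimetric set of mass at most $1/2$ is a rotation of some $E_\lambda$. Those of mass $1/2$ are exactly the half-planes bounded by lines through the origin.
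\item[(ii)] If $\mu=\mu_p$ with $p\ge3/2$, then $m$ is a decreasing bijection from $[0,\infty)$ onto $(0,1/2]$, and
\[
\cB(v)=\cI(v)=\ell(\lambda)\qquad\text{for } v\in\{m(\lambda),\,1-m(\lambda)\}.
\]
The isoperimetric sets are exactly the rotations of the sets $E_\lambda$ and of their complements.
\end{enumerate}
\end{theorem}

The closest earlier work is by Kolesnikov and Zhdanov \cite{KZ}. They reduced the planar problem to an ODE, found the curves $\partial E_\lambda$ among its solutions, and studied $\mu_p$ numerically. Their computations indicated that these curves are optimal for $p>2$, that closed curves are optimal for $p=1$, and that there is a critical exponent in $(1,2]$ above which all optimal curves are unbounded. Our theorems show that this exponent is $3/2$ and does not depend on the dimension. Closed stationary curves are reported in \cite{KZ} for all $1\le p<2$. Lemma~\ref{lem:key} shows that for $p\ge3/2$ no such curve bounds a circularly symmetrized set, apart from centered circles.

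Rosales, Ca\~nete, Bayle and Morgan \cite{RCBM} proved the instability of centered spheres and of disconnected boundaries for strictly log-concave densities, and we use both arguments. Huet \cite{Huet} estimated $\cI$ up to constants. Spherical symmetrization followed by an analysis of the generating curve is also the scheme of Chambers' proof of the log-convex density conjecture \cite{Cha}. The main new step here is a comparison with the paraboloids whose focus is the origin.

The three theorems are proved in Sections~\ref{sec:graph}, \ref{sec:counter} and~\ref{sec:plane}. The last section explains the link with the Hamilton--Jacobi--Bellman equation and where the exponent comes from.

\section{The proof: comparison with paraboloids}\label{sec:graph}
For $z=(x,u)$ write $y=|x|=r\sin\theta$ and $a=-u=r\cos\theta$, with $\theta\in[0,\pi]$. The \emph{axis} is the line $y=0$. The spherical symmetrization $E^*$ of $E$ meets each centered sphere in a cap around $\theta=0$ of the same area as the section of $E$. We use the following known facts.

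\begin{enumerate}
\item[(F1)] A sequence of sets with bounded $P$ has a subsequence converging in $L^1(\mu)$, and $P$ is lower semicontinuous. This is local $BV$ compactness together with the finiteness of $\mu$. Hence isoperimetric sets exist for every mass.
\item[(F2)] Since the density is positive and locally Lipschitz, the boundary of an isoperimetric set is an embedded $C^1$ hypersurface outside a closed singular set of dimension at most $n-7$. Blow-ups at boundary points are nontrivial perimeter minimizing cones, and a point is regular if one of its blow-ups is a half-space. Away from the origin, the regular part is $C^2$ (smooth if $V$ is) and has constant weighted mean curvature $\lambda=dP/d\mu$. See \cite{Mor,Tam}.
\item[(F3)] Let $\Sigma$ be a finite union of smooth compact components of an isoperimetric boundary, not containing the origin. Let $\nu$ be its unit normal and $\mathrm{II}$ its second fundamental form, and regard $V$ as a function on $\R^{n+1}$. Then, by \cite[Section 3]{RCBM},
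\[
\int_\Sigma\Big(|\nabla f|^2-\big(|\mathrm{II}|^2+D^2V(\nu,\nu)\big)f^2\Big)\rho\ge0\qquad\text{for smooth $f$ with }\int_\Sigma f\rho=0 .
\]
\item[(F4)] Let $F$ have finite Euclidean volume and perimeter. In every rotationally invariant Borel set, the Euclidean perimeter of $F^*$ is at most that of $F$. Suppose that the total perimeters are equal and that $F^*=\{r_0<r<R,\ \theta<\theta(r)\}$ for a $C^1$ function $\theta:(r_0,R)\to(0,\pi)$. Then $F$ is a rotation of $F^*$. See \cite[Theorems 1.1 and 1.2]{CPS}.
\end{enumerate}
Applying (F4) to the intersections of $E$ with large balls $B_R$ gives $P(E^*)\le P(E)$. So $E^*$ is isoperimetric whenever $E$ is.

Consider a curve in the half-plane $\{(a,y):y>0\}$, parametrized by arclength $s$. Let $\alpha$ be the angle from the radial direction to the tangent, and let $\tau=\theta+\alpha$. Then
\begin{equation}\label{kin}
r'=\cos\alpha,\qquad r\theta'=\sin\alpha,\qquad a'=\cos\tau,\qquad y'=\sin\tau .
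\end{equation}
Primes denote derivatives in $s$, except in $V'$ and $V''$. The hypersurface of revolution generated by the curve has normal $\nu=\sin\alpha\,e_r-\cos\alpha\,e_\theta$ and mean curvature $H=\operatorname{div}\nu=\kappa_1+(n-1)\kappa_2$, where
\begin{equation}\label{kappa}
\kappa_1=\tau'=\alpha'+\frac{\sin\alpha}r,\qquad
\kappa_2=-\frac{\cos\tau}{y}=\frac{\sin\alpha-\cos\alpha\cot\theta}{r}.
\end{equation}
We use $\kappa_2$ also when $n=1$. If $\nu$ is the inner normal, the Euler--Lagrange equation in (F2) reads
\begin{equation}\label{EL}
H=V'(r)\sin\alpha-\lambda,
\end{equation}
or equivalently
\begin{equation}\label{ODE}
\alpha'=\Big(V'-\frac nr\Big)\sin\alpha+(n-1)\frac{\cos\alpha\cot\theta}{r}-\lambda .
\end{equation}

By a \emph{meridian} we mean a solution of \eqref{kin} and \eqref{ODE} on an interval $(0,L)$, for some $\lambda\in\R$, such that:
\begin{itemize}
\item $0<\theta<\pi$ and $|\alpha|<\pi/2$, so that $r$ is strictly increasing;
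\item at $s=0$ the curve leaves the axis orthogonally;
\item either $L<\infty$ and the curve returns to the axis orthogonally, or $L=\infty$ and $r\to\infty$.
\end{itemize}
At $s=0$ the pair $(\theta,\alpha)$ equals $(0,\pi/2)$ or $(\pi,-\pi/2)$ if $r(0)>0$, and $(\pi/2,0)$ if $r(0)=0$. The transformation
\begin{equation}\label{sym}
(\theta,\alpha,\lambda)\mapsto(\pi-\theta,-\alpha,-\lambda)
\end{equation}
maps meridians to meridians. It corresponds to replacing $E$ by $-E^c$.

\begin{lemma}\label{lem:structure}
If $E=E^*$ is isoperimetric, then $\partial E$ is a $C^1$ hypersurface. Each component of its section by the open half-plane is a meridian, and at most one of them is unbounded.
\end{lemma}

\begin{proof}
The singular set is invariant under the action of $O(n)$ on $x$. Orbits off the axis have dimension $n-1$, so singular points lie on the axis. A blow-up at a point of the axis is an $O(n)$-invariant minimizing cone. If $n=1$, it is a half-plane. If $n\ge2$, its boundary off the axis is regular and consists of cones $\theta=\mathrm{const}$, of which only $\theta=\pi/2$ is minimal. Thus $\partial E$ is regular everywhere, and by symmetry it meets the axis orthogonally. Its section therefore has finite length in bounded sets.

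Orient a component of the section so that $\nu$ points into $E$. The indicator of $E$ is nonincreasing in $\theta$, so $\cos\alpha\ge0$ and we may take $|\alpha|\le\pi/2$. Suppose that $|\alpha|=\pi/2$ at some point. Then $\alpha'=0$ there, and the centered half-circle through this point solves \eqref{kin}, \eqref{ODE} with the same data. By uniqueness, a centered sphere is a component of $\partial E$. For a coordinate function $f$ on this sphere, the form in (F3) equals $-V''(r)\int f^2\rho<0$, a contradiction.

Hence $r$ is strictly increasing along each component, and every bounded end lies on the axis. So the component is a meridian. Two unbounded meridians would give two exits from $E$ along a large half-circle, which is impossible since $E=E^*$.
\end{proof}

By \eqref{kappa} we have $(y^{n-1}\cos\tau)'=-Hy^{n-1}y'$. Integration along a meridian gives the classical flux formula
\begin{equation}\label{flux}
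ny^n\kappa_2=-ny^{n-1}\cos\tau=\int_0^sH\,d(y^n).
\end{equation}
Consequently the function $D:=y^n(\kappa_1-\kappa_2)=y^nH+ny^{n-1}\cos\tau$ satisfies
\begin{equation}\label{D}
D(s)=\int_0^s\big(H(s)-H(\sigma)\big)\,d\big(y^n(\sigma)\big),\qquad D'=y^nH' .
\end{equation}
If $L<\infty$, then $D(s)\to0$ as $s\to L$, because $H$ stays bounded by \eqref{EL} and $\cos\tau\to0$.

Put
\[
\omega=\theta+2\alpha,\qquad Z=\sqrt r\,\sin\alpha .
\]
Both quantities are constant along parabolas with focus at the origin. In general,
\begin{equation}\label{omegaZ}
\omega'=2\kappa_1-\frac{\sin\alpha}{r},\qquad Z'=\tfrac12\sqrt r\,\cos\alpha\;\omega' .
\end{equation}

\begin{lemma}\label{lem:key}
Assume \eqref{hyp}. Then every meridian is unbounded, and along it $y'>0$ and $0\le\omega\le\pi$.
\end{lemma}

\begin{proof}
By \eqref{hyp}, the function $W=V'(r)/\sqrt r$ is positive and nondecreasing along the meridian. Equation \eqref{EL} becomes $H=WZ-\lambda$.

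\emph{Step 1: there is no $s_*\in(0,L)$ at which $\omega>\pi$ and $D\ge0$.}
At any point where these two inequalities hold we have $\alpha>(\pi-\theta)/2>0$, so $0<\cot\alpha<\tan(\theta/2)$. It follows that $\cot\alpha\cot\theta<1/2$. This is clear for $\theta\ge\pi/2$, and for $\theta<\pi/2$ it follows from
\[
\tan(\theta/2)\cot\theta=\tfrac12\big(1-\tan^2(\theta/2)\big).
\]
Now \eqref{kappa} gives
\[
\kappa_1\ge\kappa_2>\frac{\sin\alpha}{2r}.
\]
By \eqref{omegaZ}, $\omega'>0$ and $Z'>0$. Since $Z>0$, also $H'=W'Z+WZ'>0$, and hence $D'>0$.

Thus, if the two inequalities hold at $s_*$, they persist on $[s_*,L)$, and both $\omega$ and $D$ increase strictly there. If $L<\infty$, this contradicts $D(s)\to0$. If $L=\infty$, then $2\alpha\ge\omega(s_*)-\pi>0$. So $d\theta/dr=\tan\alpha/r\ge c/r$ with $c>0$, which contradicts $\theta<\pi$.

\emph{Step 2: if $s_1\in(0,L)$ and $y'>0$ on $(0,s_1)$, then $0\le\omega(s_1)\le\pi$.}
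The symmetry \eqref{sym} replaces $\omega$ by $\pi-\omega$, so it suffices to prove the upper bound. Suppose that $\omega(s_1)>\pi$. Then $Z(s_1)>0$. Let $s_*$ be a point where $Z$ attains its maximum over $[0,s_1]$.

For $r\ge r(s_*)$ put $\bar\alpha(r)=\arcsin\big(Z(s_*)/\sqrt r\big)$. On $[s_*,s_1]$ we have $\alpha\le\bar\alpha$, with equality at $s_*$. Therefore
\[
\frac{d\theta}{dr}=\frac{\tan\alpha}{r}\le\frac{\tan\bar\alpha}{r}=-2\frac{d\bar\alpha}{dr}.
\]
Integrating, we obtain
\[
\omega(s_*)\ge\theta(s_1)+2\bar\alpha(r(s_1))\ge\omega(s_1)>\pi .
\]
Since $\omega(0)\in\{0,\pi/2,\pi\}$, it follows that $s_*>0$. For $0<\sigma\le s_*$ we have
\[
W(\sigma)Z(\sigma)\le W(\sigma)Z(s_*)\le W(s_*)Z(s_*),
\]
that is, $H(\sigma)\le H(s_*)$. As $y$ increases on $(0,s_*)$, formula \eqref{D} gives $D(s_*)\ge0$. This contradicts Step 1.

\emph{Step 3.} Initially $y'>0$. At a first zero of $y'=\sin\tau$, Step 2 would give $\tau=(\theta+\omega)/2\in(0,\pi)$, which is absurd. Hence $y'>0$ on $(0,L)$. The meridian cannot return to the axis, and Step 2 applies at all of its points.
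\end{proof}

\subsection{The proof of Theorem~\ref{thm:graph} for symmetrized sets}
Let $E=E^*$ be isoperimetric. By Lemmas~\ref{lem:structure} and~\ref{lem:key}, $\partial E$ is generated by a single unbounded meridian. Along it,
\[
(r+a)'=2\cos\tfrac\theta2\cos\tfrac\omega2\ge0,\qquad (r-a)'=2\sin\tfrac\theta2\sin\tfrac\omega2\ge0 .
\]
Hence $r-|a|\ge c>0$ for $s\ge1$, and so $y^2=(r-|a|)(r+|a|)\ge cr$ there. Thus $y\to\infty$ and $|a|=O(y^2)$.

Since $y'>0$, the meridian is the graph of a $C^1$ function $a=a(y)$ on $[0,\infty)$, with zero derivative at $0$. The $a$-component of the inner normal is $\sin\tau>0$. Therefore $E=S_h$ with $h(x)=-a(|x|)$. Together with (F1), this proves that $\cB=\cI$ and that the infimum defining $\cB$ is attained.

\subsection{Optimizers}
Now let $E$ be any isoperimetric set. Replacing it by $-E^c$ if necessary, we may assume that the meridian of $E^*$ starts at $\theta=0$ or at the origin. Then $E^*=\{r>r_0,\ \theta<\theta(r)\}$ for a $C^1$ function $\theta:(r_0,\infty)\to(0,\pi)$.

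Let $\sigma$ and $\sigma^*$ be the images of the Euclidean perimeter measures of $E$ and $E^*$ under $z\mapsto|z|$. By (F4), $\sigma^*\le\sigma$. Both measures give $\rho$ the same finite integral, so they are equal. Hence $E\cap B_R$ and $E^*\cap B_R$ have the same Euclidean perimeter for almost every $R>r_0$. By (F4) these sets differ by a rotation. A proper cap determines its center, so the image of the ray $\theta=0$ under this rotation does not depend on $R$. Thus $E$ is a rotation of $E^*$, and Theorem~\ref{thm:graph} is proved. \qed

\section{The counterexample: $1<p<3/2$}\label{sec:counter}
In this section $\mu=\mu_p$ with $1<p<3/2$. By l'H\^opital's rule, the function in \eqref{defg} satisfies $g(r)\sim r^{1-p}$ as $r\to\infty$.

\begin{lemma}\label{lem:far}
There is $R=R(n,p)$ such that no unbounded meridian, for any $\lambda$, starts at a radius $r_0\ge R$.
\end{lemma}

\begin{proof}
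Consider such a meridian with $r_0$ large. By \eqref{sym} we may assume that $\theta(0)=0$ and $\alpha(0)=\pi/2$. By \eqref{flux}, both $\kappa_1$ and $\kappa_2$ tend to $H(0)/n$ as $s\to0$. Since $\alpha$ is maximal at $s=0$, \eqref{kappa} gives $H(0)\le n/r_0$, that is,
\[
\lambda\ge\lambda_0:=r_0^{p-1}-n/r_0 .
\]
We take $r_0\ge2$ so large that $\lambda_0\ge n+1$. Then $V'-n/r>0$ along the curve. Let $\delta=r\sin\big(\min(\theta,\pi/2)\big)$ be the distance to the ray $\theta=0$. By \eqref{ODE},
\begin{equation}\label{ODEineq}
\alpha'\le\Big(V'-\frac nr\Big)\sin\alpha+\frac{n-1}{\delta}-\lambda .
\end{equation}

\emph{Step 1: $\alpha>0$ everywhere.} Otherwise let $s_1$ be the first zero of $\alpha$.

Suppose first that $\theta(s_1)\ge\pi/2$. Then $\delta(s_1)\ge2$, so $\delta\ge1$ on $[s_1,s_1+1]$. On this interval \eqref{ODEineq} gives $\alpha'\le-2$ whenever $\alpha\le0$. Hence $\alpha(s_1+1)\le-2<-\pi/2$, which is impossible.

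Suppose next that $\theta(s_1)<\pi/2$. On $(0,s_1)$ we have $0<\tau<\pi$ and $H>-\lambda=H(s_1)$. So $D(s_1)<0$ by \eqref{D}. At any point where
\[
D<0,\qquad\alpha\le0,\qquad\theta<\pi/2,
\]
we have $\theta'\le0$ and, by \eqref{kappa}, $\alpha'<\kappa_2-\sin\alpha/r<0$. Then $H'=(V''\sin\alpha+V'\alpha')\cos\alpha<0$, so $D'<0$. The three conditions therefore persist on $[s_1,\infty)$, where $\alpha$ is strictly decreasing. Eventually $d\theta/dr\le-c/r$ with $c>0$, contradicting $\theta>0$.

Thus $\theta$ and $\delta$ are increasing. Inequality \eqref{ODEineq} can be written as
\[
\frac{d}{dr}(J\sin\alpha)\le J\Big(\frac{n-1}\delta-\lambda\Big).
\]
Integrating from $r$ to infinity and using the monotonicity of $\delta$, we get
\begin{equation}\label{lower}
\sin\alpha\ge\Big(\lambda-\frac{n-1}{\delta}\Big)g(r).
\end{equation}

\emph{Step 2: $\delta\ge1$ for $r\ge r_0+C_n$, where $C_n$ depends only on $n$.} Consider the initial piece of the curve on which $\delta\le1$ and $r\le2r_0$. There $\theta\le\pi/6$, $\delta=y$ and $y'>0$. Also $\lambda g\ge1/2$ if $r_0$ is large, because $2^{1-p}>1/2$.

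Since $H>-\lambda$, formula \eqref{flux} gives $\cos\tau\le\lambda y/n$. Moreover $\cos\tau\ge-\sin\theta\ge-1/2$. So where $y\le(n-\frac12)/\lambda$ we have $|\cos\tau|\le1-\frac1{2n}$. Where $y\ge(n-\frac12)/\lambda$, inequality \eqref{lower} gives
\[
\sin\tau\ge\cos\theta\sin\alpha\ge\frac12\cdot\frac{\lambda g}{2n-1}\ge\frac1{8n}.
\]
In both cases $y'=\sin\tau\ge c_n>0$. The piece therefore has length at most $C_n=1/c_n$. For $r_0>C_n$ it must end with $\delta=1$.

\emph{Step 3.} Suppose that such meridians exist for a sequence $r_0\to\infty$. Regard $\alpha$ as a function of $r$. By Step 2 and \eqref{lower}, for each fixed $q>1$,
\[
\liminf\,\sin\alpha(qr_0)\ge\lim\,(\lambda_0-n+1)\,g(qr_0)=q^{1-p}.
\]
The total increase of $\theta$ is $\int_1^\infty\tan\alpha(qr_0)\,dq/q$, and it is at most $\pi$. Fatou's lemma gives
\[
\pi\ge\int_1^\infty\frac{q^{1-p}}{\sqrt{1-q^{2-2p}}}\,\frac{dq}q=\frac{\pi}{2(p-1)} .
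\]
This is false for $p<3/2$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:counter}}
Constants may now depend on $n$ and $p$. The exterior of a centered ball of radius $r$ has ratio of perimeter to mass equal to $1/g(r)$. Hence, for small $v$,
\begin{equation}\label{upper}
\cI(v)\le Cv\log(1/v).
\end{equation}
The isoperimetric profile of an absolutely continuous log-concave probability measure is concave on $(0,1)$ \cite[Theorem 1.8]{Mil}. That result is stated for the Minkowski content. It gives the same profile, since $P$ is the $L^1$ relaxation of the Minkowski content \cite{ADG}.

Let $E=E^*$ be isoperimetric, of small mass $v$. Deforming $E$ near a boundary point shows that $\lambda$ is a supergradient of $\cI$ at $v$. Since $\cI\ge0$ and $\cI(1-v)=\cI(v)$, we obtain
\[
0\le\lambda\le\cI(v)/v\le C\log(1/v).
\]

Let $R$ be as in Lemma~\ref{lem:far}, and suppose that a meridian of $E$ starts at a radius at most $R$. For $s\le1$ we have $|H|\le\Lambda:=(R+1)^{p-1}+\lambda$. As long as $y$ is increasing and $s\le1/(2\Lambda)$, formula \eqref{flux} gives $|\cos\tau|\le\Lambda y/n\le1/2$. By continuity, $y'\ge1/2$ on the whole interval $(0,1/(2\Lambda)]$. The corresponding part of $\partial E$ lies in $B_{R+1}$, and its projection to $\R^n$ contains a ball of radius $1/(4\Lambda)$. Thus
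\[
P(E)\ge c\Lambda^{-n}\ge c'\big(\log(1/v)\big)^{-n},
\]
which contradicts \eqref{upper} for small $v$.

So all meridians start beyond the radius $R$. By Lemma~\ref{lem:far}, each generates a compact component of $\partial E$, which avoids the origin. If there were two components, a nonzero function that is constant on each and has weighted mean zero would violate (F3), because $D^2V>0$. Hence $\partial E$ is compact, and either $E$ or its complement is bounded. The latter property passes from $E^*$ to $E$, so it holds for all isoperimetric sets of mass $v$.

Finally, suppose that $\cB(v)=\cI(v)$. By (F1), a minimizing sequence of subgraphs has a subsequence converging to an isoperimetric set $E$. The indicator of $E$ is nonincreasing in $u$. A bounded set with this property is null, and a set with this property and bounded complement has full measure. Both are impossible, so $\cB(v)>\cI(v)$. \qed

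\section{The sharp inequality for $n=1$}\label{sec:plane}
Let $n=1$ and assume \eqref{hyp}. A dot denotes the derivative in $t=\log r$. Put
\[
k=rV',\qquad\beta=\frac{rV''}{V'}\ge\frac12,\qquad\xi=-\frac{\dot g}g,\qquad U=\mu(\{|z|>r\})=2\pi Jg .
\]
From \eqref{defg} we get $\dot g=(k-1)g-r$, that is, $r/g=\xi+k-1$. Differentiating this identity and using $\dot k=(1+\beta)k$, we find
\begin{equation}\label{ric}
\dot\xi=\xi^2-1+k(\xi-\beta),\qquad \dot U=-(\xi+k-1)U .
\end{equation}
It follows that
\begin{equation}\label{key2}
\frac d{dt}\big(U(2\xi-1)\big)=U\big(3(\xi-1)-k(2\beta-1)\big)\le3U(\xi-1).
\end{equation}

\begin{lemma}\label{lem:xi}
The function $g$ decreases from $\infty$ to $0$, and $\xi>1/2$.
\end{lemma}

\begin{proof}
The function $V'-1/r=-\frac{d}{dr}\log J$ is strictly increasing. Hence
\[
\Big(V'(r)-\frac1r\Big)\int_r^\infty J<J(r).
\]
This says that $\dot g<0$, so $\xi>0$. It also shows that $g\to0$ at infinity, since $V'\to\infty$ by \eqref{hyp}. Clearly $g\to\infty$ at $0$. If $0<\xi\le1/2$, then $\dot\xi\le-3/4$ by \eqref{ric}. So if $\xi$ ever entered this range, it would reach $0$ in finite time.
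\end{proof}

Fix $\lambda>0$ and define $\alpha\in(0,\pi/2)$ by $\sin\alpha=\lambda g$ for $r>r_\lambda$. Then $\dot\theta_\lambda=\tan\alpha$ and $\dot\alpha=-\xi\tan\alpha$. Therefore $\theta_\lambda(\infty)=\int_0^{\pi/2}d\alpha/\xi<\pi$, as claimed in the introduction. Integration by parts gives
\begin{equation}\label{mass}
\pi m(\lambda)=\int U\tan\alpha\,dt=\int_0^{\pi/2}\frac U\xi\,d\alpha .
\end{equation}
Here and below, integrals in $t$ are over $(\log r_\lambda,\infty)$.

If $G(t)$ is bounded and locally Lipschitz, then $G\sin\alpha\cos\alpha$ vanishes at both ends of this interval. Adding its derivative to an integrable function $A\tan\alpha$, we obtain
\begin{equation}\label{null}
\int A\tan\alpha\,dt=\int\Big[(A+\xi G)\sin^2\alpha+(A+\dot G-\xi G)\cos^2\alpha\Big]\tan\alpha\,dt .
\end{equation}
In the next two lemmas we choose $G$ so that the two coefficients have the same sign.

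\begin{lemma}\label{lem:half}
We have $m(\lambda)<1/2$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
By \eqref{mass}, $\pi\big(\frac12-m(\lambda)\big)=\int A\tan\alpha\,dt$ with $A=\xi-U$. Take $G=1-Uq$, where $q=\min(2\xi-1,1)$. Since $U<1$,
\[
A+\xi G>2\xi-1-\xi q,\qquad A+\dot G-\xi G=U(\xi q-1)-\frac{d}{dt}(Uq).
\]
Where $\xi<1$, the first right-hand side equals $(2\xi-1)(1-\xi)>0$, and the second is at least $2U(1-\xi)^2$ by \eqref{key2}. Almost everywhere on $\{\xi\ge1\}$ they equal $\xi-1\ge0$ and $U(\xi-1)-\dot U>0$. So the integral in \eqref{null} is positive.
\end{proof}

\begin{lemma}\label{lem:mono}
If $\mu=\mu_p$ with $p\ge3/2$, then $dm/d\lambda<0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Now $k=r^p$ and $\beta=p-1$. Put $b=(2-p)/p$. A change of variables in \eqref{defg} gives $g=r^{-1}\int_0^\infty(k+p\zeta)^be^{-\zeta}\,d\zeta$. Hence
\begin{equation}\label{xiformula}
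1-\xi=\frac{(2-p)k}{k+p\bar\zeta},
\end{equation}
where $\bar\zeta$ is the mean of $\zeta>0$ for the weight $(k+p\zeta)^{b-1}e^{-\zeta}$. In particular, $\xi$ lies between $1$ and $\beta$. By \eqref{ric}, the function
\[
A:=\frac d{dt}\frac U\xi=\frac U{\xi^2}\big[(1-\xi)(1+2\xi)-k(2\xi-\beta)\big]
\]
is bounded. For fixed $\alpha$ we have $\partial t/\partial\lambda=1/(\lambda\xi)$. Differentiating the last integral in \eqref{mass}, we get
\[
\pi\lambda\,\frac{dm}{d\lambda}=\int A\tan\alpha\,dt .
\]

Let $3/2\le p<2$, so that $0<b<1$ and $\beta\le\xi<1$. The derivative of $\zeta(k+p\zeta)^{b-1}$ in $\zeta$ is at least $b(k+p\zeta)^{b-1}$, so integration by parts gives $\bar\zeta\ge b$. Then \eqref{xiformula} yields
\[
\frac1{1-\xi}\ge\frac1{2-p}+\frac1k\ge2+\frac1k,\qquad\text{and hence}\qquad 1-\xi\le k(2\xi-1).
\]
Apply \eqref{null} with $G=U(2\xi-1)-U/\xi$. Note that $\xi G=-U(1-\xi)(1+2\xi)$. By \eqref{key2},
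\[
A+\dot G-\xi G\le-2U(1-\xi)^2 .
\]
For the other coefficient,
\begin{align*}
A+\xi G&=\frac U{\xi^2}\big[(1-\xi^2)(1-\xi)(1+2\xi)-k(2\xi-\beta)\big]\\
&\le\frac{Uk}{\xi^2}\big[(1-\xi^2)(4\xi^2-1)-\xi\big]
=\frac{Uk}{\xi^2}\big[\xi^2-\xi-(2\xi^2-1)^2\big]<0 .
\end{align*}
Hence $dm/d\lambda<0$.

For $p\ge2$ no correction term is needed. We have $\xi\le\beta$, so
\[
\ddot\xi=(2\xi+k)\dot\xi+pk(\xi-\beta)\le(2\xi+k)\dot\xi .
\]
If $\dot\xi$ were negative somewhere, it would decrease from then on, and $\xi$ would become negative. So $\dot\xi\ge0$, and $A<0$ everywhere.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:plane}}
By Section~\ref{sec:graph}, an isoperimetric set is a rotation of a symmetrized one, whose boundary is generated by a single unbounded meridian. For $n=1$, equation \eqref{ODE} says that $\frac d{dr}(J\sin\alpha)=-\lambda J$. Since $J\to0$ at infinity, we get $\sin\alpha=\lambda g$.

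If $\lambda=0$, the meridian is a ray from the origin orthogonal to the axis, and the set is a rotation of $E_0$. If $\lambda>0$, the meridian starts at $r=r_\lambda$, $\theta=0$, and the set is a rotation of $E_\lambda$. If $\lambda<0$, then by \eqref{sym} it is a rotation of the complement of $E_{|\lambda|}$. By Lemma~\ref{lem:half}, the mass in these three cases is respectively equal to, less than and greater than $1/2$. This proves (i).

Isoperimetric sets exist for all masses, so $m$ maps $[0,\infty)$ onto $(0,1/2]$. For $\mu_p$ with $p\ge3/2$ it is strictly decreasing, by Lemmas~\ref{lem:half} and~\ref{lem:mono}. An isoperimetric set of mass $m(\lambda)$ must therefore be a rotation of $E_\lambda$. Taking complements and using $\cB=\cI$, we obtain (ii). \qed

\section{Concluding remarks}
We first indicate how the sets $E_\lambda$ arise from the point of view of \cite{BI}. For $n=1$, take $r$ as the time variable and $\theta$ as the state, and let $w=\int_r^\infty\theta(s)\rho(s)s\,ds$ be the mass accumulated since infinity. The running cost is $\rho\sqrt{1+r^2\theta_r^2}$, and the Hamilton--Jacobi--Bellman equation for $B(r,\theta,w)$ is
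\[
\sqrt{\rho^2-B_\theta^2/r^2}=-B_r+\theta r\rho\,B_w .
\]
This is a polar counterpart of the equation solved in \cite{BI}. On $\{r>r_\lambda\}$ it has the solution
\[
B^\lambda(r,\theta,w)=\lambda\big(w-\theta r\rho(r)g(r)\big)+\int_r^\infty\rho\sqrt{1-\lambda^2g^2}\,ds .
\]
Along any trajectory in this region,
\[
-\frac{d}{dr}B^\lambda=\rho\Big(\lambda g\,r\theta_r+\sqrt{1-\lambda^2g^2}\Big)\le\rho\sqrt{1+r^2\theta_r^2},
\]
with equality throughout exactly when $\theta-\theta_\lambda$ is constant. This verification argument applies to curves that reach infinity. It says nothing about closed competitors, and it does not check that the extremals are embedded. Ehrhard's symmetrization and the explicit form of the extremals settle both points for the Gaussian measure. Under \eqref{hyp} they are settled by Lemmas~\ref{lem:key} and~\ref{lem:xi}.

The critical exponent can be guessed as follows. Far from the origin one expects $H$ to be negligible in \eqref{EL}. For $\mu_p$ this leaves the equation $\sin\alpha=(r_0/r)^{p-1}$, which does not involve $n$. Its solution is
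\[
r^{p-1}\cos\big((p-1)\theta\big)=r_0^{p-1}.
\]
This curve is a line for $p=2$ and a parabola with focus at the origin for $p=3/2$. For $1<p<3/2$ it crosses the axis. Lemma~\ref{lem:far} makes the last observation rigorous, and Lemma~\ref{lem:key} shows that for $p\geq 3/2$ no other obstruction appears at any mass.

For $n\ge2$ we have not proved that the optimizer of a given mass is unique up to rotation, and we have no formula for $\cI$. For $1<p<3/2$ we have not determined the full range of masses for which $\cB>\cI$.

\end{document}
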